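# Complex-demand Scheduling without Overload: Approximation Thresholds beyond the Right Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the complex-demand scheduling problem, each user offers several complex-valued power profiles over $m$ time slots. At most one profile per user is selected, so as to maximize utility while keeping the magnitude of the total load within capacity. When all phase angles lie in $[0,\phi]$ and $m$ is constant, a PTAS is known for $\phi\le\frac\pi2$, whereas the known algorithm for obtuse $\phi$ exceeds the capacities. We ask what can be achieved with no overload, assuming that every demand fits on its own and that $m\ge2$ is constant. For fixed $\phi\in(\frac\pi2,\frac{2\pi}3)$, the best polynomial-time approximation ratio is exactly $\frac1m$. The angle $\frac{2\pi}3$ is a second critical angle: beyond it, no ratio above $\frac1{m+1}$ is possible. For $\frac\pi2<\phi<\pi$, the best ratio is $\Theta(\frac1m\cos\frac\phi2)$ once $m\ge6\log_2\sec\frac\phi2$. As $m$ grows, it is $m^{-(1/2+o(1))m}$ for $\phi=\pi$ and $m^{-(1+o(1))m}$ for each fixed $\phi>\pi$. All impossibility results assume P $\ne$ NP.

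**Keywords:** Approximation Algorithms, Inapproximability, Scheduling, Smart Grid, Knapsack

## 1. Introduction

The capacity of an alternating current system limits its apparent power, which is the magnitude of a sum of complex-valued demands. Inductive and capacitive loads partly cancel in this sum. If their phases differ by more than a right angle, disconnecting one customer can cause an overload. A slightly infeasible schedule can then no longer be repaired by dropping a few cheap demands.

Khonji, Karapetyan, Elbassioni and Chau [1] introduced the complex-demand scheduling problem ($m$-CSP) over $m$ time slots, with phases in $[0,\phi]$. For constant $m$, they gave a PTAS when $\phi\le\frac\pi2$. For obtuse $\phi$, they gave a scheme that exceeds the capacities by a factor of $1+\epsilon$. The overload is justified there by an earlier result [4, 5], which rules out any approximation that respects the capacity, even for one slot.

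However, the model of [1] also assumes that no single demand exceeds the capacity. This is without loss of generality for $\phi\le\frac\pi2$. For obtuse angles it is a restriction, though a natural one, and the earlier hard instances violate it. This suggests the following question.

> *If every demand fits on its own, what fraction of the optimal utility can be scheduled in polynomial time with no overload?*

Let $\alpha(m,\phi)$ denote this fraction, for constants $m\ge2$ and $\phi$, and let $\sigma=\sec\frac\phi2$ when $\phi<\pi$. Assuming P $\ne$ NP, we obtain the following picture.

| Angle | $\alpha(m,\phi)$ | Reference |
|---|---|---|
| $\phi\le\frac\pi2$ | $1$ | [1] |
| $\frac\pi2<\phi<\frac{2\pi}3$ | exactly $\frac1m$ | Theorems 2 and 3 |
| $\phi>\frac{2\pi}3$ | at most $\frac1{m+1}$ | Theorem 4 |
| $\frac\pi2<\phi<\pi$, with $m\ge6\log_2\sigma$ | between $\frac1{3\sigma m+1}$ and $\frac8{\sigma m}$ | Theorem 4 |
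| $\phi=\pi$ | $m^{-(1/2+o(1))m}$ | Theorem 5 |
| $\pi<\phi\le2\pi$ | $m^{-(1+o(1))m}$ | Theorem 5 |

The main result is the second row. We identify a class of schedules, called *stable*, whose utility can be matched in polynomial time without overload. We then prove that every feasible schedule splits into $m$ stable ones. A merging argument gives $m+1$ pieces. Most of the work goes into saving the last piece, because the remaining pieces may then have exponentially small slack.

Sec. 2 reviews earlier work and Sec. 3 fixes the notation. Sec. 4 gives the algorithm behind all our positive results. Secs. 5–7 treat the successive ranges of $\phi$, and Sec. 8 lists what remains open.

## 2. Related work

The single-slot problem is the complex-demand knapsack problem of Yu and Chau [2]. It has no FPTAS unless P = NP [2, 3]. Chau, Elbassioni and Khonji [4] gave a PTAS for $\phi\le\frac\pi2$ and a bi-criteria FPTAS for obtuse angles, and both were extended to constant $m$ in [1]. More general sum-of-squares constraints are studied in [6, 7]. We know of no earlier algorithm for $m$-CSP with $m\ge2$ and obtuse angles that attains a constant ratio without overload.

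The inapproximability proof of [4, Theorem 4.1] (see also [5]) encodes Subset Sum on a line tangent to the capacity disc. Its one valuable demand lies outside the disc. We use the same tangency idea in one slot, and use the other slots to determine how much utility depends on it.

Our algorithm refines the dynamic program over rounded loads of [1, 4]. It rounds in a basis formed by the demands themselves, chosen by the maximum-determinant rule familiar from barycentric spanners [12].

The case $\phi\ge\pi$ is related to a problem studied by Buchin, Matoušek, Moser and Pálvölgyi [8]. They consider sequences in $[-1,1]^d$ whose sum lies in the cube, while no proper subsequence of two or more terms has this property. They bound the maximum length by $4(2d)^d$ from above and, when $d$ is a power of two, by $(cd)^{d/2}$ from below. Our partition argument in Sec. 7 follows their combination of the Steinitz lemma with the pigeonhole principle, using a sharper ordering bound of Banaszczyk [9]. The small perturbations in our hard instances also resemble a device in [8].

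## 3. Problem Definitions and Notations

We write $\mathbf i$ for the imaginary unit and identify $\mathbb C$ with the Euclidean plane, with inner product $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Let
$$\mathbb C_\phi\triangleq\{re^{\mathbf i\psi}: r\ge0,\ 0\le\psi\le\phi\}.$$

### 3.1 Complex-demand Scheduling Problem

There are $n$ users and a set of slots $\mathcal T=\{1,\dots,m\}$ with capacities $C_t>0$. User $k$ has a set $D_k$ of alternatives, which we call *items*. Let $\mathcal I$ be the disjoint union of these sets, and let $N=|\mathcal I|$. Item $j$ has utility $u_j>0$ and demand $s_j(t)\in\mathbb C_\phi$ in slot $t$. The demand is zero outside the item's time interval. All data are rational.

For $X\subseteq\mathcal I$, put
$$u(X)\triangleq\sum_{j\in X}u_j,\qquad s_X(t)\triangleq\sum_{j\in X}s_j(t).$$
We call $s_X(t)$ the *load* of $X$ in slot $t$. The problem is
$$(m\text{-CSP}[0,\phi])\qquad\max\ u(X)\quad\text{subject to}\quad|s_X(t)|\le C_t\ \ \forall t,\qquad|X\cap D_k|\le1\ \ \forall k.$$

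As in [1], we assume throughout:

- every item fits on its own, that is, $|s_j(t)|\le C_t$ for all $j$ and $t$.

We do not impose the further assumption of [1] that each user's demands lie in one quadrant.

Rescale each slot so that $C_t=1$. Define
$$\|X\|\triangleq\max_t|s_X(t)|,\qquad g(z)\triangleq1-|z|^2,\qquad g_t(X)\triangleq g(s_X(t)).$$
For $\phi<\pi$, projecting onto the bisector of $\mathbb C_\phi$ gives
$$\sum_{j\in X}|s_j(t)|\le\sigma\,|s_X(t)|,\qquad\text{where }\sigma\triangleq\sec\tfrac\phi2.\tag{1}$$

### 3.2 Approximation Algorithms

An *$\alpha$-approximation* is a polynomial-time algorithm that returns a feasible set of utility at least $\alpha\cdot\mathrm{OPT}$. No violation of the constraints is allowed. The parameters $m\ge2$ and $\phi$ are constants, and the degree of the polynomial may depend on them. We let $\alpha(m,\phi)$ be the supremum of the achievable ratios. It is non-increasing in $\phi$.

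## 4. An Algorithm for Stable Sets

**Definition 1.** A feasible set $T$ is *$(K,\gamma)$-stable* if there is $G\subseteq T$ with $|G|\le K$ such that
$$|s_T(t)\pm\gamma s_j(t)|\le1\qquad\text{for all }j\in T\setminus G,\ t\in\mathcal T\text{ and both signs}.$$

Singletons are $(1,\gamma)$-stable, as are feasible sets with $\|T\|\le1-\gamma$. In general, a stable set may have arbitrarily little slack. Algorithm 1 therefore adapts its rounding grid to the demands. Linear independence below is over $\mathbb R$, so each $\mathcal B_t$ has zero, one or two elements.

**Algorithm 1:** $m$-CSP-Stable$[K,\gamma]$

1. Set $\hat S\leftarrow\varnothing$.
2. Enumerate all $G\subseteq\mathcal I$ with $|G|\le K$, and all choices of linearly independent sets $\mathcal B_t\subseteq\{s_j(t):j\in\mathcal I\}$ for $t\in\mathcal T$. For each choice:
   - (a) Let $J$ consist of the items $j$ whose user has no item in $G$ and for which, in every slot, $s_j(t)=\sum_{b\in\mathcal B_t}c_{j,t,b}\,b$ with all $c_{j,t,b}\in[-1,1]$.
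   - (b) Give each $j\in J$ the integer vector $(\lfloor2nc_{j,t,b}/\gamma\rfloor)_{t,b}$ as its label.
   - (c) For each attainable sum of labels, compute a maximum-utility set $U\subseteq J$ with that sum and at most one item per user.
   - (d) For each such $U$, if $G\cup U$ is feasible and $u(G\cup U)>u(\hat S)$, set $\hat S\leftarrow G\cup U$.
3. Return $\hat S$.

**Theorem 1.** *Fix $m$, $K$ and a rational $\gamma\in(0,1)$. Algorithm 1 runs in polynomial time and returns a feasible set whose utility is at least that of every $(K,\gamma)$-stable set. In particular, if every feasible set can be partitioned into at most $\ell$ such sets, the algorithm is a $\frac1\ell$-approximation.*

*Proof.* Step 2 has $O(N^{K+2m})$ choices. For each, there are $O(n^2/\gamma)^{2m}$ possible label sums, so Step (c) is a polynomial-time dynamic program over the users. Feasibility is checked exactly in Step (d).

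Let $T$ be stable, with $G$ as in Definition 1. In slot $t$, consider the demands of $T\setminus G$. If they span the plane, let $\mathcal B_t$ be a pair of them with the largest absolute determinant. If they span a line, take a longest one. If they all vanish, take $\mathcal B_t=\varnothing$. Cramer's rule then gives $T\setminus G\subseteq J$.

Let $U$ be the set computed for the label sum of $T\setminus G$. Then $u(G\cup U)\ge u(T)$. Both $U$ and $T\setminus G$ have at most $n$ items, and rounding lowers each coefficient by at most $\frac\gamma{2n}$. Hence
$$s_{G\cup U}(t)=s_T(t)+\sum_{b\in\mathcal B_t}\beta_b\,b\qquad\text{with }|\beta_b|\le\gamma/2.$$
This is a convex combination of $s_T(t)$ and the points $s_T(t)\pm\gamma b$, all of which lie in the unit disc. Thus $G\cup U$ is feasible. ∎

## 5. $m$-CSP$[0,\phi]$ with $\phi<\frac{2\pi}3$

### 5.1 A $\frac1m$-Approximation

In this subsection $\phi<\frac{2\pi}3$, so $\sigma<2$. Fix a rational $\Delta\in(0,\frac1{16}]$ with $\sigma\le2-10\Delta$, and set
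$$L=50m^2,\qquad\eta=\frac\Delta{mL},\qquad K=\frac{2m}\eta+mL,\qquad\gamma=\frac{\Delta^3}{48}.$$
Here "stable" means $(K,\gamma)$-stable.

**Theorem 2.** *For fixed $m\ge2$ and $\phi<\frac{2\pi}3$, Algorithm 1 is a $\frac1m$-approximation for $m$-CSP$[0,\phi]$.*

*Proof.* By Lemma 4 below, every feasible set can be partitioned into at most $m$ stable sets. Apply Theorem 1. ∎

The partition rests on a fact about three vectors. If $a$ and $a+x+y$ both fit, then one of $a+x$ and $a+y$ fits, and its slack can be bounded from below.

**Lemma 1.** *Let $a,x,y\in\mathbb C_\phi$ satisfy $|a|\le1$, $|a+x+y|\le1$ and $|x|,|y|\le1-\Delta$. Then*
$$\max\{g(a+x),g(a+y)\}\ \ge\ \frac\Delta4\max\Big\{g(a),\ |x||y|,\ \min\{|\langle a,x\rangle|,|\langle a,y\rangle|\}\Big\}.$$

*Proof.* Let $M$ be the left-hand side and let $z=a+x+y$. Expanding the squares gives
$$g(a+x)+g(a+y)=g(a)+g(z)+2\langle x,y\rangle.\tag{2}$$

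Suppose first that $\langle x,y\rangle\ge\frac12|x||y|$, and assume by symmetry that $|y|\le|x|$. The sum in (2) is at least $g(a)+|x||y|\ge0$. Therefore $g(a)+|x||y|\le2M$ and $|g(a+y)|\le M$. It follows that
$$2|\langle a,y\rangle|=\big|g(a)-g(a+y)-|y|^2\big|\le3M,$$
which proves the claim in this case.

Otherwise the angle between $x$ and $y$ exceeds $\frac\pi3$, and $z$ is a nonzero point of $\mathbb C_\phi$. If the direction of $z$ lies between those of $x$ and $y$, one of them is within angle $\frac\phi2$ of $z$. If not, one of them is within angle $\phi-\frac\pi3$ of $z$. Both angles are below $\frac\pi3$, so by symmetry we may assume $\langle z,x\rangle\ge\frac12|z||x|$. By convexity in $|z|\in[0,1]$,
$$|a+y|^2=|z-x|^2\le|z|^2-|z||x|+|x|^2\le1-|x|+|x|^2\le1-\Delta|x|.$$
Thus $|x|\le M/\Delta$, which also bounds $|x||y|$ and $|\langle a,x\rangle|$. Finally, (2) gives $g(a)\le2M+2|x||y|\le4M/\Delta$. ∎

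Fix a feasible set $S$. Its subsets automatically contain at most one item per user.

**Lemma 2.** *Either $S$ can be partitioned into at most $m$ stable sets, or it has a partition $P_1,\dots,P_m,R$ with the following properties, where $Q_t\triangleq S\setminus(P_t\cup R)$:*

- *(a) each $P_t$ is a singleton or satisfies $\|P_t\|\le1-2\Delta$;*
- *(b) $\|R\|\le1-5\Delta$, and $\sum_{j\in Q_t}|s_j(t)|\le1-8\Delta$ for every $t$;*
- *(c) $|s_{P_r\cup R}(t)|\le1-2\Delta$ whenever $r\ne t$.*

*Proof.* Start from singletons, and merge two parts whenever their union $X$ satisfies $\|X\|\le1-2\Delta$. When no merge is possible, every part satisfies the alternative in (a), so it is stable.

For each slot $t$, define a graph $\Gamma_t$ on the parts. Two parts are adjacent if the load of their union in slot $t$ has magnitude above $1-2\Delta$. Every pair of parts is an edge of some $\Gamma_t$.

The graph $\Gamma_t$ has no two disjoint edges, by (1) and $2(1-2\Delta)>\sigma$. It also has no triangle. Indeed, let $x,y,z$ be the loads of three parts, and let $w$ be the load of the rest of $S$. Hlawka's inequality, the bound $|x+y+z|\le1+|w|$, and (1) give, in turn,
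$$|x+y|+|y+z|+|x+z|\le|x|+|y|+|z|+|x+y+z|\le|x|+|y|+|z|+|w|+1\le\sigma+1,$$
and $\sigma+1<3(1-2\Delta)$.

Hence the edges of each nonempty $\Gamma_t$ form a star. If the star is a single edge, take as its center an endpoint of larger load magnitude in slot $t$. The centers meet every pair of parts, so at most one part is not a center.

If there are at most $m$ parts, we are done. Otherwise there are exactly $m$ distinct centers $P_1,\dots,P_m$, with $P_t$ the center of $\Gamma_t$, and one further part $R$. The pair $\{P_t,R\}$ is an edge of $\Gamma_t$ and of no other graph. This proves (c). By (1), it also gives
$$\sum_{j\in Q_t}|s_j(t)|\le\sigma-(1-2\Delta)\le1-8\Delta.$$
If $\{P_t,R\}$ is the only edge of $\Gamma_t$, the choice of center gives $|s_R(t)|\le\sigma/2\le1-5\Delta$. Otherwise some edge of $\Gamma_t$ avoids $R$, and $|s_R(t)|\le\sigma-(1-2\Delta)\le1-8\Delta$. ∎

Assume from now on that the second alternative of Lemma 2 holds. To remove one part, we rearrange a bounded number of small items. Let
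$$Z\triangleq\{j\in S:\|\{j\}\|\le\eta\}.$$
By (1), $|S\setminus Z|\le2m/\eta$. If $|Z|<L$, then $|S|\le K$ and $S$ is itself stable. So we also assume $|Z|\ge L$.

Call slot $t$ *heavy* if $|s_{P_t}(t)|>1-2\Delta$. In that case $P_t$ is a singleton disjoint from $Z$, and we define
$$a_t\triangleq s_{P_t}(t),\qquad\Lambda_t\triangleq\sum_{j\in S\setminus P_t}|s_j(t)|,\qquad\mu_t(j)\triangleq|\langle a_t,s_j(t)\rangle|+\Lambda_t|s_j(t)|.$$
By (1), $\Lambda_t\le1-8\Delta$. Let $W_t$ consist of $L$ items of $Z$ with the largest values of $\mu_t$, and let $\lambda_t\triangleq\min_{j\in W_t}\mu_t(j)$.

If $t$ is not heavy, put $W_t=\varnothing$ and $\lambda_t=1$. In this case $\|P_t\|\le1-2\Delta$, by Lemma 2(b) applied to the other slots.

Let $W=\bigcup_tW_t$ and $P'_t=P_t\setminus W$. Since $|W|\eta\le\Delta$, we have
$$|s_X(t)-s_{X'}(t)|\le\Delta\qquad\text{whenever }X\setminus W=X'\setminus W.\tag{3}$$

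**Lemma 3.** *There is $R_2\subseteq W$ such that, with $R_1=(R\cup W)\setminus R_2$,*
$$\max\{g_t(P'_t\cup X),\ g_t(S\setminus X)\}\ge\tfrac14\Delta^2\lambda_t\qquad\text{for all }t\in\mathcal T,\ X\in\{R_1,R_2\}.\tag{4}$$

*Proof.* Choose $R_2$ uniformly at random among the subsets of $W$. Fix $t$ and one of the two choices of $X$. Put $Y=S\setminus(P'_t\cup X)$, and let $a,x,y$ be the loads of $P'_t,X,Y$ in slot $t$. The left-hand side of (4) is $\max\{g(a+x),g(a+y)\}$.

Suppose $t$ is not heavy. If $X=R_2$, then (3) gives $|a+x|\le1-\Delta$, so (4) holds. If $X=R_1$, then $P'_t,X,Y$ agree outside $W$ with $P_t,R,Q_t$, respectively. Hence $|a|,|x|,|y|\le1-\Delta$. In particular $g(a)\ge\Delta$, and Lemma 1 gives (4).

Suppose $t$ is heavy. Then $a=a_t$ and $|x|,|y|\le\Lambda_t$, so Lemma 1 applies. As $\Delta\le\frac1{16}$, it suffices to have
$$\max\big\{|x||y|,\ \min\{|\langle a,x\rangle|,|\langle a,y\rangle|\}\big\}\ge\lambda_t/16.\tag{5}$$
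We may assume $\lambda_t>0$, and so $\Lambda_t>0$. Each item of $W$ lies in $X$ or in $Y$, independently and with equal probability. Put $h=L/2=25m^2$. By the definition of $\mu_t$, at least one of the following holds.

- *Some $h$ items of $W_t$ satisfy $\Lambda_t|s_j(t)|\ge\lambda_t/2$.* With probability $1-2^{1-h}$, both $X$ and $Y$ contain one of them. Then (1) gives $\min\{|x|,|y|\}\ge\lambda_t/(4\Lambda_t)$. Since $X\cup Y=S\setminus P_t$, it also gives $\max\{|x|,|y|\}\ge\Lambda_t/4$. Thus (5) holds.

- *Some $h$ items of $W_t$ satisfy $|\langle a,s_j(t)\rangle|\ge\lambda_t/2$.* We use the Littlewood–Offord inequality of Erdős [13]: a uniformly random subset sum of $h$ reals, each of absolute value at least $b$, lies in a given open interval of length $b$ with probability at most $\binom h{\lfloor h/2\rfloor}2^{-h}\le h^{-1/2}$. Condition on the placement of all other items. Each of $\langle a,x\rangle$ and $\langle a,y\rangle$ then lies in $(-\lambda_t/4,\lambda_t/4)$ with probability at most $h^{-1/2}$.

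In both cases (5) fails with probability at most $2h^{-1/2}=\frac2{5m}$. There are at most $2m$ pairs $(t,X)$, so all the inequalities hold together with probability at least $\frac15$. ∎

**Lemma 4.** *Every feasible set $S$ can be partitioned into at most $m$ stable sets.*

*Proof.* It remains to treat the situation set up above. Say that $T\subseteq S$ is *safe in slot $t$* if either

- $|s_T(t)|\le1-\Delta$, or
- $P'_t\subseteq T$ and $g_t(T)\ge3\gamma\lambda_t$.

We first check that a set which is safe in every slot is stable. Take $G=T\setminus(Z\setminus W)$, so that $|G|\le K$, and let $j\in T\setminus G$. The first alternative gives $|s_T(t)\pm\gamma s_j(t)|\le1$, since $\gamma\le\Delta$. Under the second alternative,
$$|\langle s_T(t),s_j(t)\rangle|\le\lambda_t\qquad\text{and}\qquad|s_j(t)|^2\le\lambda_t.$$
This is clear if $t$ is not heavy. If $t$ is heavy, both quantities are at most $\mu_t(j)$, because $|s_T(t)-a_t|\le\Lambda_t$ and $|s_j(t)|\le\Lambda_t$. Also $\mu_t(j)\le\lambda_t$, because $j\in Z\setminus W$. Therefore
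$$|s_T(t)\pm\gamma s_j(t)|^2\le|s_T(t)|^2+3\gamma\lambda_t\le1.$$

Now take $R_1,R_2$ from Lemma 3. The sets $P'_1,\dots,P'_m,R_1,R_2$ partition $S$. By (3), each is a singleton or has norm at most $1-\Delta$, so each is stable. Moreover, for $X\in\{R_1,R_2,R_1\cup R_2\}$, the set $P'_t\cup X$ agrees outside $W$ with $P_t\cup R$ or with $P_t$. By Lemma 2(b,c) and (3), it is safe in every slot other than $t$.

Say that slot $t$ *accepts* $X\in\{R_1,R_2\}$ if $g_t(P'_t\cup X)\ge\frac14\Delta^2\lambda_t$. If $t$ accepts $X$, then $P'_t\cup X$ is stable. If it does not, then $S\setminus X$ is safe in slot $t$, by (4). There are three cases.

*Case 1: some $X\in\{R_1,R_2\}$ is accepted by no slot.* Then $X$ and $S\setminus X$ are both stable. This gives $2\le m$ parts.

*Case 2: there are distinct slots $t,r$ such that $t$ accepts $R_1$ and $r$ accepts $R_2$.* Merge $R_1$ into $P'_t$ and $R_2$ into $P'_r$. This gives $m$ stable parts.

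*Case 3: neither of the above holds.* Then one slot $t$ accepts both sets, and no other slot accepts either. In particular, $S\setminus R_2$ is safe in every slot other than $t$. Apply Lemma 1 with
$$a=s_{P'_t\cup R_1}(t),\qquad x=s_{R_2}(t),\qquad y=s_{Q_t\setminus W}(t).$$
Here $a+x+y=s_S(t)$, $g(a)\ge\frac14\Delta^2\lambda_t$, $|x|\le\Delta$ and $|y|\le1-8\Delta$. We obtain
$$\max\{g_t(P'_t\cup R_1\cup R_2),\ g_t(S\setminus R_2)\}\ge\tfrac1{16}\Delta^3\lambda_t=3\gamma\lambda_t.$$
If the first term attains the maximum, merge both $R_1$ and $R_2$ into $P'_t$ to get $m$ stable parts. Otherwise $R_2$ and $S\setminus R_2$ are two stable parts. ∎

### 5.2 A Matching Hardness Result

**Theorem 3.** *Unless P = NP, $\alpha(m,\phi)\le\frac1m$ for every $m\ge2$ and $\phi>\frac\pi2$. Hence $\alpha(m,\phi)=\frac1m$ for $\frac\pi2<\phi<\frac{2\pi}3$.*

All our hard instances have one item per user and share the following structure.

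**Definition 2.** A *$(V,q)$-core* is a finite set of items with rational demands in $\mathbb C_\phi$, of magnitude at most $1$, in slots $2,\dots,m$. Exactly $V$ items are designated *valuable*, and at least two are designated *keys*. The whole set must be feasible, and every feasible subset with more than $q$ valuable items must contain all the keys.

*Proof of Theorem 3.* By Lemma 5 below, it suffices to construct an $(m,1)$-core. Rational points are dense on the unit circle, so we can choose a rational $\omega=e^{\mathbf i\psi}$ with $\frac\pi2<\psi<\min\{\phi,\pi\}$. Put $\rho=-\cos\psi\in(0,1)$. Let $e_t=1$ for odd $t$ and $e_t=\omega$ for even $t$.

The items are $1,\dots,m$, all valuable, and the keys are $1$ and $2$. In slot $t\ge2$, item $t$ demands $e_t$, item $t-1$ demands $\rho e_{t-1}$, and every other item demands $\mathbf i\zeta$. Since $|e_t+\rho e_{t-1}|^2=1-\rho^2<1$, the whole set is feasible for a small rational $\zeta>0$.

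Consider a feasible subset with at least two items. If it contained an item $t\ge2$ but not item $t-1$, its load in slot $t$ would be $e_t+\mathbf ik\zeta$ for some $k\ge1$. This has magnitude above $1$, since $\operatorname{Im}e_t\ge0$. So the subset contains the predecessor of each of its items $t\ge2$, and hence contains both keys. ∎

**Lemma 5.** *If $\phi>\frac\pi2$ and a $(V,q)$-core exists, then $\alpha(m,\phi)\le q/V$ unless P = NP.*

*Proof.* Take a Subset Sum instance with positive integers $w_1,\dots,w_r\le B$ and target $B$. Let $\nu\ge2$ be the number of keys. Fix a rational $\tau\in(0,\frac12]$ with $-\tau+\mathbf i/\nu\in\mathbb C_\phi$.

In slot $1$, one key demands $-\tau+\mathbf i/\nu$, the other keys demand $\mathbf i/\nu$, and the remaining core items demand $0$. Add $r$ items, where the $j$-th demands $\tau w_j/B$ in slot $1$ and nothing elsewhere. Every item fits on its own. Give each valuable item utility $1$, and give the others positive utilities of total $\epsilon$.

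A set containing all the keys and a subset $X$ of the new items has load
$$\frac\tau B\Big(\sum_{j\in X}w_j-B\Big)+\mathbf i$$
in slot $1$. This fits exactly when $\sum_{j\in X}w_j=B$. Thus $\mathrm{OPT}\ge V$ for a yes-instance and $\mathrm{OPT}\le q+\epsilon$ for a no-instance. An $\alpha$-approximation with $\alpha>q/V$ distinguishes the two when $\epsilon<\alpha V-q$. The core is fixed, so the reduction is polynomial. ∎

## 6. $m$-CSP$[0,\phi]$ with $\phi<\pi$

Two unit demands at an angle above $\frac{2\pi}3$ sum to a demand of magnitude below $1$. A single slot can then force two groups of items to be selected in equal numbers. This is what breaks the ratio $\frac1m$.

**Theorem 4.** *Let $m\ge2$, $\frac\pi2<\phi<\pi$ and $\sigma=\sec\frac\phi2$.*

- *(i) There is a $\frac1{3\sigma m+1}$-approximation for $m$-CSP$[0,\phi]$.*
- *(ii) If $\phi>\frac{2\pi}3$, then $\alpha(m,\phi)\le\frac1{m+1}$ unless P = NP.*
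- *(iii) If $m\ge6\log_2\sigma$, then $\alpha(m,\phi)\le\frac8{\sigma m}$ unless P = NP.*

By monotonicity, (ii) also holds for $\phi\ge\pi$.

*Proof.* For (i), split a feasible set into singletons, and merge two parts whenever their union has norm at most $\frac23$. All final parts are $(1,\frac13)$-stable. At most one has norm at most $\frac13$. By (1), in each slot fewer than $3\sigma$ parts have load magnitude above $\frac13$. So there are at most $3\sigma m+1$ parts, and Theorem 1 applies.

If $\sigma\le2$, then (iii) follows from Theorem 3. Assume therefore that $\sigma>2$, that is, $\phi>\frac{2\pi}3$. Put $p_1=1$, and for $2\le t\le m$ define
$$J_t=\begin{cases}\{t-1,t-3\}&\text{if }t\ge4\text{ and }p_{t-1}+p_{t-3}<\sigma/2,\\ \{t-1\}&\text{otherwise,}\end{cases}\qquad p_t=\sum_{r\in J_t}p_r.$$
The sequence $p_t$ is non-decreasing and stays below $\sigma/2$. Choose a rational $\omega=e^{\mathbf i\psi}$ with $\psi<\phi$ so close to $\phi$ that $2p_m\cos\frac\psi2<1$. As before, let $e_t$ be $1$ for odd $t$ and $\omega$ for even $t$.

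The core has $p_t$ items of type $t$ for each $1\le t\le m$, and one extra item. All are valuable. The keys are the unique items of types $1$ and $2$. In slot $t\ge2$:

- each item of type $t$ demands $e_t$;
- each item whose type is in $J_t$ demands $e_{t-1}$;
- every other item demands $\mathbf i\zeta$.

Suppose a subset has $x$, $y$ and $k$ items of these three kinds. Its load is $xe_t+ye_{t-1}+\mathbf ik\zeta$, and
$$|xe_t+ye_{t-1}|^2=(x-y)^2+4xy\cos^2\tfrac\psi2.\tag{6}$$
The whole core has $x=y=p_t$, so it is feasible for a small rational $\zeta>0$.

Now take a feasible subset with at least two items. If $x\ne y$, then (6) is at least $1$, with equality only when $x+y=1$, in which case $k\ge1$. Adding $\mathbf ik\zeta$ with $k\ge1$ strictly increases the magnitude. So $x\ne y$ would cause an overload, and we have $x=y$ in every slot $t\ge2$.

Consequently, the numbers $x_t$ of selected items of type $t$ obey the same recurrence as the $p_t$, and $x_t=x_1p_t$. As at least two items are selected, $x_1=x_2=1$. We thus have a $(V,1)$-core with $V=1+\sum_tp_t\ge m+1$. Lemma 5 gives (ii).

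For (iii), suppose $p_t<\sigma/4$. Then the first rule defines $J_r$ for every $4\le r\le t$, so $p_r\ge2p_{r-3}$ for these $r$. Hence $p_t\ge2^{t/3-1}$, which forces $t<3\log_2\sigma\le m/2$. At least $m/2$ indices therefore have $p_t\ge\sigma/4$, and $V\ge\sigma m/8$. ∎

**Remark 1.** In Theorems 3 and 4, give the demand $-\tau+\mathbf i/2$ of Lemma 5 to the second key. Then all demands of each user lie in a single closed quadrant, so these bounds also hold under that restriction.

## 7. $m$-CSP$[0,\phi]$ with $\phi\ge\pi$

Demands can now cancel completely, and (1) is no longer available. A ratio depending only on $m$ is still achievable, but it is much smaller.

**Theorem 5.** *Let $\chi=\frac12$ if $\phi=\pi$, and $\chi=1$ if $\pi<\phi\le2\pi$. There are an absolute constant $c$ and a constant $c_\phi$, depending only on $\phi$, such that for every $m\ge2$,*
$$(c\,m\log m)^{-\chi m}\le\alpha(m,\phi)\le(c_\phi/m)^{\chi m}.$$
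*The upper bound assumes P $\ne$ NP.*

*Proof.* **The algorithm.** Partition a feasible set into the fewest possible parts, each a singleton or of norm at most $\frac12$. Let $\ell$ be their number. The parts are $(1,\frac12)$-stable, so by Theorem 1 it suffices to bound $\ell$. By minimality, no union of two or more parts has norm at most $\frac12$.

Put $d=2\chi m$. Associate with each part a vector in $\mathbb R^d$: the real parts of its loads if $\phi=\pi$, and both the real and imaginary parts otherwise. These vectors and their sum have Euclidean norm at most $\sqrt m$. By Lemma 6 below, the parts can be ordered so that all prefix sums lie in a ball of radius $O(\sqrt{d(d+\log\ell)})$.

A ball of radius $r$ in $\mathbb R^d$ has volume at most $(5r/\sqrt d)^d$. Grid cubes of side $\frac14$ have diameter $\sqrt d/4$. Comparing volumes, our ball meets at most $(c_1(d+\log\ell))^{d/2}$ such cubes, for an absolute constant $c_1$.

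If $\phi=\pi$, the imaginary parts of the prefix loads are non-decreasing in each slot and lie in $[0,1]$. They therefore visit at most $4m+1$ grid cubes of $\mathbb R^m$. In either case, the prefix loads visit at most $(4m+1)(c_1(d+\log\ell))^{d/2}$ grid cubes of $\mathbb C^m=\mathbb R^{2m}$.

No cube contains three prefix loads. Otherwise the first and last of them would differ by a union of at least two parts, with norm at most $\sqrt2/4<\frac12$. Hence
$$\ell\le2(4m+1)\big(c_1(d+\log\ell)\big)^{d/2}.$$
Taking logarithms gives $\log\ell=O(d\log d)$. Substituting this back gives $\ell\le(c\,m\log m)^{\chi m}$.

**Hardness.** We may assume that $m$ is large, by increasing $c_\phi$. Now put $d=2\chi(m-1)$, and define a real-linear map $F:\mathbb R^d\to\mathbb C^{m-1}$, whose coordinates represent slots $2,\dots,m$. If $\phi=\pi$, let $Fy=y$. Otherwise let
$$(Fy)_r=\tfrac12(y_{2r-1}+\omega y_{2r}),$$
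where $\omega$ is a fixed rational point of the unit circle with $0<\arg\omega<\min\{\phi-\pi,\frac\pi2\}$.

For $y\in[0,1]^d$, the entries of $\pm Fy$ lie in $\mathbb C_\phi$ and have magnitude at most $1$. The set
$$\Omega\triangleq\{y\in\mathbb R^d:|(Fy)_r|\le1\text{ for all }r\}$$
is a product of identical intervals or ellipses. It is compact and has volume at most $c_2^d$, where $c_2$ depends only on $\phi$.

There is a matrix $A\in\{0,1\}^{d\times d}$ with $|\det A|\ge2^{-d}\sqrt{d!}$, by the following classical argument. A random $\pm1$ matrix of order $d+1$ has expected squared determinant $(d+1)!$. Take one that attains at least this value, make its first row and column positive by sign changes, and subtract the first row from the others. The lower right block is $-2A$.

Choose $\xi$ uniformly from $[0,1]^d$, and put $v=A\xi/d\in[0,1]^d$. For an integer $k\ge d$, the point $k\xi/d$ modulo $\mathbb Z^d$ has density at most $2^d$. Hence
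$$\Pr\big[kv\in A\mathbb Z^d+\Omega\big]\le\frac{2^d\operatorname{vol}(\Omega)}{|\det A|}\le\frac1D,\qquad\text{where }D\triangleq\frac{\sqrt{d!}}{(4c_2)^d}.$$
There are fewer than $D$ integers $k$ with $d\le k<D$, so some $\xi$ avoids all the corresponding events. As $A\mathbb Z^d+\Omega$ is closed, we can take $\xi$ rational.

Let $V$ be the least integer $k\ge d$ with $kv\in A\mathbb Z^d+\Omega$. It exists because $\xi$ is rational, and $V\ge D$. Choose $z\in\mathbb Z^d$ with $Vv+Az\in\Omega$.

The core has $V$ valuable items with demand vector $Fv$, all of them keys. For each column $A_j$ of $A$, it also has $|z_j|$ items with demand vector $\operatorname{sign}(z_j)FA_j$. The whole core is feasible. A feasible subset with $k$ valuable items has $kv\in A\mathbb Z^d+\Omega$, so $k<d$ or $k=V$. This is therefore a $(V,d-1)$-core, and Lemma 5 gives
$$\alpha(m,\phi)\le d/D\le(c_\phi/m)^{\chi m}.\qquad∎$$

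**Lemma 6** ([9, 10]). *Suppose that $\ell$ vectors in $\mathbb R^d$, and their sum, have Euclidean norm at most $\rho$. Then the vectors can be ordered so that every prefix sum has norm $O(\rho\sqrt{d+\log\ell})$.*

The appendix derives this form from Banaszczyk's theorem.

**Remark 2.** Fix a rational $\delta\in(0,1]$. Theorem 5 remains true when every demand has magnitude at most $\delta C_t$, with $c_\phi$ now depending also on $\delta$. Replace $F$ by $\delta F$ and take $\tau\le\delta/2$ in Lemma 5. For large $m$, the number of keys exceeds $2/\delta$, so the demands in slot $1$ also obey the bound.

**Remark 3.** A recent preprint [11] gives the bound $O(\rho\sqrt d)$ in place of the one in Lemma 6. This would remove the factor $\log m$ from Theorem 5. Our results do not rely on it.

## 8. Conclusion

When every demand fits on its own and the number of slots is constant, complex-demand scheduling has a constant-factor approximation without overload at every phase angle. For $m\ge2$, and unless P = NP, the best factor drops from $1$ to exactly $\frac1m$ past $\frac\pi2$, drops again at $\frac{2\pi}3$, and is superexponentially small in $m$ from $\pi$ onward.

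We have not determined the exact value for $\frac{2\pi}3\le\phi<\pi$. In particular, we do not know whether $\frac1m$ is achievable at $\phi=\frac{2\pi}3$, or whether $\frac1{m+1}$ is achievable just above it. The exponent in the running time of Theorem 2 is $O(m^4/\Delta)$, so a practical algorithm with the same ratio would also be of interest.

## Appendix

### Proof of Lemma 6

Banaszczyk [9] proved the following. For every sequence of $\ell$ vectors in the Euclidean unit ball of $\mathbb R^d$, there are signs for which all signed prefix sums have norm $O(\sqrt d+\sqrt{\log\ell})$, with an absolute implied constant. We pass from signs to orderings by Chobanyan's transference argument [10].

Subtract the mean from each vector. The new vectors sum to zero and have norm at most $2\rho$, and every prefix sum changes by at most $\rho$. Choose an ordering of the new vectors that minimizes the largest prefix norm, and call this minimum $M$. For this ordering, Banaszczyk's theorem gives signs whose signed prefix sums have norm at most $E=O(\rho\sqrt{d+\log\ell})$.

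Let $x_k$ and $y_k$ be the sums of the vectors with positive and negative signs, respectively, among the first $k$. Then $|x_k+y_k|\le M$ and $|x_k-y_k|\le E$, so $|x_k|,|y_k|\le(M+E)/2$.

List the positively signed vectors in their current order, followed by the negatively signed ones in reverse order. Since the total is zero, every prefix sum of this list equals some $x_k$ or some $-y_k$. Minimality gives $M\le(M+E)/2$, so $M\le E$. ∎
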